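\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{observation}[lemma]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\DT}{\widetilde{\Delta}}
\newcommand{\ALG}{\textnormal{\textsc{alg}}}
\newcommand{\Test}{\textnormal{\textsc{Test}}}
\newcommand{\Pass}{\mathsf{Pass}}
\newcommand{\Bern}{\mathrm{Bern}}

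\title{No Arm Can Wait: Tight Sample-Pass-Memory Trade-offs for Pure Exploration in Streaming Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the number of passes needed to find the best of $n$ arms in a stream when the gap $\Delta$ between the two best arms is unknown. With $Cn/\Delta^2$ expected samples and a memory of $(1-\kappa)n$ arms, it is
\[
\Theta\Big(1+\kappa\cdot\frac{\log(1/\Delta)}{\log(C/\kappa)}\Big).
\]
This holds for every memory size from $1$ to $n-2$, every $C$ above a constant, and every $\Delta\ge 2^{-2^n}$. In particular, $O(n/\Delta^2)$ samples require $\Omega(\log(1/\Delta))$ passes even if $99\%$ of the arms fit in memory, and $O(\log(1/\Delta))$ passes suffice with one stored arm. The previous lower bound, by Assadi and Wang [COLT'24], was $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ and required a memory of $o(n/\log^3(1/\Delta))$ arms.
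\end{abstract}

\section{Introduction}

In pure exploration for multi-armed bandits (MABs), an algorithm pulls $n$ arms with unknown reward distributions and has to name the arm of largest mean. Let $\Delta$ be the difference between the two largest means. When $\Delta$ is known, the worst-case sample complexity at constant confidence is $\Theta(n/\Delta^2)$ \cite{EMM02,MT04}. When it is unknown, an additional term of order $\Delta^{-2}\log\log(1/\Delta)$ is unavoidable, already for two arms \cite{Far64,JMNB14}. This term is dominated by $n/\Delta^2$ unless $\Delta$ is doubly exponentially small in $n$.

Assadi and Wang \cite{AW20} introduced the \emph{streaming} version of the problem, where only the arriving arm and a few stored arms can be pulled. They showed that if $\Delta$ is known, one pass, one stored arm and $O(n/\Delta^2)$ samples suffice. If it is not known, no single-pass algorithm with $o(n)$ memory has bounded sample complexity \cite{AW22}. Jin, Huang, Tang and Xiao \cite{JHTX21} handle unknown $\Delta$ with one stored arm and $O(\log(1/\Delta))$ passes. Their instance-sensitive sample bound is $O(n\Delta^{-2}\log\log(1/\Delta))$ in the worst case. The strongest lower bound we know of is due to Assadi and Wang \cite{AW24}. It says that $O(n/\Delta^2)$ expected samples, success probability $1999/2000$ and a memory of $o(n/\log^3(1/\Delta))$ arms force $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ passes.

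These two results differ by a factor of $\log\log(1/\Delta)$ in passes, and by another such factor in samples. Moreover, the lower bound says nothing about linear memory, and it covers no positive memory size once $\log(1/\Delta)$ exceeds $n^{1/3}$. This leaves the following question.
\begin{quote}\centering\emph{For a given memory size and a budget of $Cn/\Delta^2$ samples, what is the optimal number of passes when $\Delta$ is unknown?}\end{quote}
We answer it up to a constant factor.

\begin{result}[Informal version of Corollary~\ref{cor:main}]\label{res:main}
Let $1\le m\le n-2$ and $\kappa=1-m/n$. Let $C$ be at least a sufficiently large constant and let $\Delta\ge2^{-2^n}$. To find the best arm with probability $2/3$, a memory of $m$ arms and $Cn/\Delta^2$ expected samples,
\[
\Theta\Big(1+\kappa\cdot\frac{\log(1/\Delta)}{\log(C/\kappa)}\Big)
\]
passes are necessary and sufficient. The lower bound needs no relation between $n$ and $\Delta$.
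\end{result}

Thus $\Theta(\log(1/\Delta))$ is the pass complexity for $O(n/\Delta^2)$ samples, for all memory sizes from one arm to $0.99n$ arms. The bound of \cite{AW24} is instead the right answer for $C=\log^{\Theta(1)}(1/\Delta)$. Even with $m=n-2$, the number of passes is unbounded as $\Delta\to0$, whereas with $m=n-1$ one pass makes all arms available at once.

Our lower bound (Theorem~\ref{thm:lb}) also covers small success probabilities, and sample bounds that hold only on successful runs. For constant $C$, an algorithm with $o(\log(1/\Delta))$ passes can guarantee a correct answer within budget with probability at most $(m+2)/n+o(1)$. This is essentially what one gets by storing $m$ random arms and ignoring the others.

\subsection{Our Techniques}

\paragraph{The lower bound.} The proof in \cite{AW24} divides the stream into $P+1$ batches and shows by induction that a $P$-pass algorithm stays ignorant of the remaining batches. The induction has to survive all $P$ passes, so each step may fail only with probability $O(1/P)$. Consecutive gaps then differ by a factor $\mathrm{poly}(P)$, which is the source of the $\log\log(1/\Delta)$ loss.

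We divide the run by the \emph{number of pulls} instead of by passes, and our instances have one biased coin among fair coins. Consider the run in which all coins are fair. After $t$ pulls, a bias $\eta\approx\sqrt{n/t}$ on a typical arm would still be undetected. If the algorithm does not pull this arm again before time $t'\gg Ct$, it overspends on the instance where the arm does have bias $\eta$. So almost every arm must be pulled between times $t$ and $t'$, and about $n-m$ arms must arrive in this period. We add up the arrivals over disjoint periods by linearity of expectation, so constant accuracy in each period is enough.

The averaged change of measure that we use goes back to \cite{ACFS02}. Geometric sequences of gaps appear in \cite{AW24} and in the round lower bounds of \cite{TZZ19,TD25}; the instances of \cite{TD25} also shrink toward one with equal means. For streaming regret, \cite{HYZ25} already replace batches by a likelihood argument that covers every memory size. Charging a change of measure only for the pulls relevant to an event is also the idea of the localized lemma of \cite{HLZH26}.

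\paragraph{The algorithm.} As in \cite{KKS13,JHTX21}, we try geometrically decreasing accuracies, and at each one we select a candidate and compare the other arms with it. A union bound over the accuracies would multiply the sample complexity by $\log\log(1/\Delta)$. We avoid this as follows. If many arms are nearly optimal, a wrong candidate is accepted only when many independent comparisons fail. If few are, then most comparisons are cheap and we can afford higher confidence. Adapting the confidence to the estimated difficulty is an idea from the offline algorithms of \cite{CL15,CLQ17}; we give a version that needs three scans and one stored arm.

Large memory helps in two ways. First, by storing a sliding window of the stream, we can scan all arms with only $n-m$ arrivals. Second, a randomly placed window misses the best arm with probability only $\kappa$. We can therefore raise the accuracy by a factor $\mathrm{poly}(1/\kappa)$ on the window alone, without moving the stream.

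\subsection{Related Work}

Without memory constraints, instance-sensitive sample bounds were developed in \cite{KKS13,JMNB14,CL15,CLQ17}, and the gap-entropy conjecture was recently proved for Gaussian arms \cite{AKL26,YZZ26}. The sample bound of our algorithm is thus not new in the offline setting; our contribution is to attain it in a stream with optimally many passes.

Karpov and Wang \cite{KW25} extend the framework of \cite{AW24} to a different problem, where $\Delta$ is known and the target sample complexity is instance-sensitive. They show that about $\log n$ passes are necessary and sufficient there, up to a $\log\log n$ factor. Multi-pass trade-offs for regret minimization are given in \cite{AKP22,HYZ25}. Lower bounds on rounds or batches \cite{TZZ19,TD25,HLZH26} do not apply directly to passes, since a streaming algorithm is fully adaptive within a pass.

\section{Preliminaries}

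\paragraph{Notation.} There are $n\ge3$ arms, with rewards in $[0,1]$ and means $\mu_1,\dots,\mu_n$. Every input has a unique best arm, with mean $\mu^*$. We write $\Delta_i=\mu^*-\mu_i$, and $\Delta$ is the smallest positive $\Delta_i$. We use $(x)_+=\max(x,0)$ and $\kappa=(n-m)/n$, where $m$ is the memory size.

\subsection{The Multi-pass Streaming MABs Model}

We work in the model of \cite{AW24}. The arms arrive in a fixed adversarial order, which we label $1,\dots,n$, and the order repeats in every pass. An algorithm with an \emph{$m$-arm memory} stores at most $m$ arms besides the arriving one. At any time it may pull a stored arm or the arriving arm, store the arriving arm, discard a stored arm, advance to the next arrival, or stop with an answer. Statistics and random bits are free.

We denote the total number of pulls by $T$ and the number of passes begun by $\Pass$. Both are random variables, possibly infinite, and $\Pass=\lceil(\text{number of arrivals})/n\rceil$. A \emph{$P$-pass algorithm} always has $\Pass\le P$. Our lower bound allows the answer to be any index, while our algorithms return an arm that they hold.

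\subsection{Standard Selection and Testing Procedures}\label{sec:standard}

The lower bound uses only the textbook facts in Appendix~\ref{app:tools}. The algorithm uses one published result as a subroutine.

\begin{proposition}[{\cite[Theorem 1 and Algorithm 1]{JHTX21}}]\label{prop:pac}
Let $\eps\in(0,1)$ and $\delta\in(0,1/2)$. There is a single-pass algorithm that, on any stream of $n$ arms with rewards in $[0,1]$, makes $O(n\eps^{-2}\log(1/\delta))$ pulls in expectation, and with probability at least $1-\delta$ returns an arm whose mean is within $\eps$ of the largest. It keeps a single candidate, which is only ever replaced by the arriving arm.
\end{proposition}

We also need the usual bounds for a one-sided sequential test in the style of Wald \cite{Wal45}. A proof is in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:walk}
Let $X_1,X_2,\dots\in[0,1]$ be i.i.d.\ with mean $\mu$, and let $\theta\le1$ and $y\ge1$. Let $\tau$ be the first $t$ with $\sum_{u\le t}(\theta-X_u)\ge y$.
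\begin{enumerate}
\item[(i)] If $\mu-\theta\ge\beta>0$, then $\PP(\tau<\infty)\le e^{-8\beta y}$.
\item[(ii)] If $\theta-\mu\ge\beta\ge\eps>0$, then $\E[e^{\eps^2\tau}]\le e^{4\eps^2y/\beta}$.
\end{enumerate}
\end{lemma}

\section{Main Result}

Our hard instances are the following, for $\eta\in(0,1/4]$.

\begin{mdframed}
\textbf{Distribution $\cD(\eta)$.} Choose a \textbf{special arm} uniformly from $[n]$. Its rewards are $\Bern(1/2+\eta)$, and the rewards of all other arms are $\Bern(1/2)$.
\end{mdframed}

Every instance of $\cD(\eta)$ has gap exactly $\eta$. We write $\PP_\eta$ and $\E_\eta$ for probability and expectation over the instance, the rewards and the random bits. As in \cite{AW24}, not knowing the gap means that one algorithm must meet the sample bound for a whole range of gaps.

\begin{theorem}[Lower bound]\label{thm:lb}
Let $m\le n-2$, $C\ge1$ and $\DT\in(0,1/4]$. Let $\ALG$ be a randomized streaming algorithm with an $m$-arm memory that satisfies one of the following conditions.
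\begin{enumerate}
\item[(a)] $\E_\eta[T]\le Cn/\eta^2$ for every $\eta\in[\DT,1/4]$, and $\PP_{\DT}(\ALG\text{ is correct})\ge\frac1n+\gamma$ for some $\gamma>0$. In this case put $\alpha=\gamma\cdot\frac{n-m-1}{n}$.
\item[(b)] For some $\alpha>0$ and every $\eta\in[\DT,1/4]$, $\ \PP_\eta(\ALG\text{ is correct and }T\le Cn/\eta^2)\ge\frac{m+2}{n}+\alpha$.
\end{enumerate}
Then, for every $\xi\in(0,1)$,
\[
\E_{\DT}[\Pass]\ \ge\ (1-\xi)\,\alpha\left(\frac{2\ln(1/\DT)}{\ln C+3\ln\frac{7}{\xi\alpha}}-2\right).
\]
\end{theorem}

Since $\cD(\eta)$ is invariant under permutations of the arms, the theorem also holds for random-order streams. The next theorem matches it on arbitrary instances in adversarial order.

\begin{theorem}[Upper bound]\label{thm:ub}
Let $1\le m\le n-2$, $\rho\ge2$ and $\delta\in(0,1/2)$. There is a streaming algorithm with an $m$-arm memory that, given only $n,m,\rho,\delta$, finds the best arm of every instance with probability at least $1-\delta$, and satisfies
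\[
\E[T]=O\Big(\frac{\rho^2}{\Delta^2}\Big(n\log\frac{\rho}{\delta}+\log\log\frac{16}{\Delta}\Big)\Big),
\qquad
\E[\Pass]=O\Big(1+\kappa\cdot\frac{\log(1/\Delta)}{\log(\rho/\kappa)}\Big).
\]
The hidden constants are absolute.
\end{theorem}

\begin{corollary}[Formalization of Result~\ref{res:main}]\label{cor:main}
For every $\delta\in(0,1/3]$ there is $C_0\ge2$ such that the following holds for $1\le m\le n-2$, $C\ge C_0$ and $2^{-2^n}\le\DT\le1/4$. Let $P^*$ be the least $P\ge1$ for which some $P$-pass algorithm with an $m$-arm memory has error probability at most $\delta$ and $\E[T]\le Cn/\Delta^2$ on every instance with $\Delta\ge\DT$. Then
\[
P^*=\Theta\Big(1+\kappa\cdot\frac{\log(1/\DT)}{\log(C/\kappa)}\Big),
\]
with constants depending only on $\delta$. The lower bound holds for all $\DT\in(0,1/4]$.
\end{corollary}

\begin{proof}
Let $X=\kappa\ln(1/\DT)/\ln(C/\kappa)$. As $n\ge3$, condition (a) of Theorem~\ref{thm:lb} holds with $\gamma=1/3$. As $n-m\ge2$, this gives $\alpha\ge\kappa/6$. Taking $\xi=1/2$, we get $P^*\ge\Omega(X)-1$. Together with $P^*\ge1$, this proves the lower bound.

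For the upper bound, use Theorem~\ref{thm:ub} with error $\delta/2$. For $\Delta\ge2^{-2^n}$, it makes at most $c\rho^3n/\Delta^2$ pulls in expectation, for some $c=c(\delta)\ge8$. Take $C_0=c^2$ and $\rho=(C/c)^{1/3}\ge\max(2,C^{1/6})$. On all instances with $\Delta\ge\DT$, the expected number of passes is then at most some $\bar P=O(1+X)$. Cut the run off after $\lceil2\bar P/\delta\rceil$ passes. By Markov's inequality, this adds at most $\delta/2$ to the error probability.
\end{proof}

\begin{remark}[The success probability]
The threshold in condition (b) is essentially optimal. Let $m\ge3$ and $\DT\ge2^{-2^n}$. In one pass, store $m$ uniformly random arms, and then simulate the algorithm of Theorem~\ref{thm:ub} on them. By Markov's inequality, this is correct within budget with probability at least $(1-2\delta)m/n$, for a constant $C=C(\delta)$.
\end{remark}

\begin{remark}[The leading constant]\label{rem:constant}
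The factor $2$ in the numerator of Theorem~\ref{thm:lb} is optimal as well. Suppose that $n,C\to\infty$, $\delta\to0$, $\kappa=\Omega(1)$ and $\log(n\log(1/\DT)/\delta)=C^{o(1)}$. Under the error and sample requirements of Corollary~\ref{cor:main}, the optimal worst-case \emph{expected} number of passes is then $(2\pm o(1))\,\kappa\ln(1/\DT)/\ln C\pm O(1)$. We prove this in Appendix~\ref{app:missing}.
\end{remark}

Section~\ref{sec:aux} contains two lemmas that do not involve the stream. We derive Theorem~\ref{thm:lb} from them in Section~\ref{sec:lb}, and prove Theorem~\ref{thm:ub} in Section~\ref{sec:ub}.

\section{Auxiliary Lemmas for Pure Exploration in MABs}\label{sec:aux}

Fix any algorithm, with no restriction on its memory. Let $\PP_{i,\eta}$ be the law of its run when arm $i$ is special, so that $\PP_\eta$ is the average of these laws over $i$. Let $\PP_0$ be the law of its run when \emph{all} arms are $\Bern(1/2)$. This is not a legal input, and we assume nothing about the algorithm on it; in particular, the run need not stop. The run is well defined because every finite sequence of $0/1$ rewards can also occur on legal inputs.

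Let $\cF_t$ be the $\sigma$-field generated by the random bits and the first $\min(t,T)$ rewards. It determines everything that the algorithm does before it sees reward number $t+1$. For integers $t\le t'$, an arm is \textbf{neglected in $(t,t']$} if none of the pulls numbered $t+1,\dots,t'$ is made on it.

The first lemma says that, on runs that neglect an arm after time $t$, only the first $t$ pulls matter for deciding whether that arm is special.

\begin{lemma}\label{lem:change}
Let $t\le t'$ and $\eta\in(0,1/4]$. Let $f_1,\dots,f_n$ be $\cF_{t'}$-measurable with values in $[0,1]$, and suppose that $f_i=0$ unless arm $i$ is neglected in $(t,t']$. Then
\[
\frac1n\sum_{i}\E_{i,\eta}[f_i]\ \ge\ \frac1n\sum_{i}\E_0[f_i]-\eta\sqrt{2t/n}.
\]
For $t'=t$, the neglect condition is vacuous.
\end{lemma}

\begin{proof}
Let $L_i(u)$ be the density of $\PP_{i,\eta}$ with respect to $\PP_0$ on $\cF_u$. It is a product over the pulls of arm $i$ among the first $u$ pulls, with a factor $1+2\eta$ for each reward $1$ and $1-2\eta$ for each reward $0$. Whenever $f_i\neq0$, we have $L_i(t')=L_i(t)$. Hence
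\[
\E_{i,\eta}[f_i]=\E_0[f_iL_i(t')]=\E_0[f_iL_i(t)]\ge\E_0[f_i]-\E_0[(1-L_i(t))_+].
\]
The subtracted term is the total variation distance between $\PP_0$ and $\PP_{i,\eta}$ on $\cF_t$. Let $N_i$ count the pulls of arm $i$ among the first $t$. By the chain rule, the KL divergence of these two laws on $\cF_t$ is
\[
\E_0[-\ln L_i(t)]=\E_0[N_i]\cdot\tfrac12\ln\tfrac{1}{1-4\eta^2}\le4\eta^2\,\E_0[N_i].
\]
By Pinsker's inequality, the distance is at most $\eta\sqrt{2\E_0[N_i]}$. Now average over $i$, using $\sum_iN_i\le t$ and the concavity of the square root.
\end{proof}

The second lemma has three consequences for the run on fair coins. Neglecting arms there makes the algorithm slow or wrong on $\cD(\eta)$, and stopping early makes it wrong.

\begin{lemma}\label{lem:neglect}
Let $t\le t'$, $\eta\in(0,1/4]$ and $\zeta=\eta\sqrt{2t/n}$. Let $U$ be the number of arms neglected in $(t,t']$. Then:
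\begin{enumerate}
\item[(i)] $\frac1n\E_0[U\cdot\one\{T\ge t'\}]\le\PP_\eta(T\ge t')+\zeta$;
\item[(ii)] $\frac1n\E_0[U]\le1-\PP_\eta(\text{correct and }T\le t')+\frac1n+\zeta$;
\item[(iii)] $\PP_0(T>t)\ge\PP_\eta(\text{correct})-\frac1n-\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each part is an application of Lemma~\ref{lem:change}.

For (i), let $f_i$ indicate that $T\ge t'$ and arm $i$ is neglected. Then $\sum_if_i=U\cdot\one\{T\ge t'\}$ and $f_i\le\one\{T\ge t'\}$.

For (ii), let $O_i\in\cF_{t'}$ be the event that the algorithm outputs $i$ after at most $t'$ pulls. Let $f_i$ indicate that arm $i$ is neglected and $O_i$ fails. The events $O_i$ are disjoint, so $\sum_if_i\ge U-1$. Also $\E_{i,\eta}[f_i]\le1-\PP_{i,\eta}(O_i)$.

For (iii), apply Lemma~\ref{lem:change} with both times equal to $t$. Let $f_i$ indicate that $T\le t$ and the algorithm does not output $i$. Then $\sum_if_i\ge n\cdot\one\{T\le t\}-1$, and so $1-\PP_\eta(\text{correct})\ge\PP_0(T\le t)-\frac1n-\zeta$.
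\end{proof}

\section{The Multi-Pass Lower Bound: Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

\paragraph{Additional notation.} Under either condition, $\alpha\le1$. Define
\[
x=\frac{\xi\alpha}{6},\qquad R=\Big\lceil\frac{C}{x^3}\Big\rceil,\qquad t_j=nR^j,\qquad \eta_j=xR^{-j/2},\qquad J=\Big\lfloor\frac{2\ln(x/\DT)}{\ln R}\Big\rfloor.
\]
Since $x^{-3}\le R\le C\,(7/(\xi\alpha))^3$, we have
\begin{equation}\label{eq:J}
J\ \ge\ \frac{2\ln(1/\DT)}{\ln R}-2\ \ge\ \frac{2\ln(1/\DT)}{\ln C+3\ln\frac7{\xi\alpha}}-2.
\end{equation}
The theorem is trivial if $J\le0$, so assume $J\ge1$. Then $\eta_0,\dots,\eta_J\in[\DT,1/4]$, and for every $j\in[J]$,
\begin{equation}\label{eq:params}
\eta_{j-1}\sqrt{2t_{j-1}/n}=\sqrt2\,x,\qquad \DT\sqrt{2t_j/n}\le\sqrt2\,x,\qquad Cn/\eta_{j-1}^2\le x\,t_j.
\end{equation}
\textbf{Epoch} $j$ consists of those pulls numbered $t_{j-1}+1,\dots,t_j$ that take place. Let $U_j$ be the number of arms neglected in $(t_{j-1},t_j]$. Put
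\[
k=n-m-1,\qquad Y_j=(k-U_j)_+/n.
\]
The variable $Y_j$ lies in $[0,1]$ and is $\cF_{t_j}$-measurable. The memory bound enters the proof only through the next observation.

\begin{observation}\label{obs:count}
In every run, $\Pass\ge\sum_{j=1}^JY_j$.
\end{observation}

\begin{proof}
An empty epoch has $Y_j=0$. A nonempty epoch pulls $n-U_j$ distinct arms, and at most $m+1$ arms are available at its first pull. So at least $(k-U_j)_+$ arrivals occur between its first and last pulls. These time intervals are disjoint for different epochs, and each pass has $n$ arrivals.
\end{proof}

\paragraph{The strategy of the proof.} We show that $\E_0[Y_j]$ is almost $\alpha$ or more, using the sample bound at gap $\eta_{j-1}$. This step depends on which condition of the theorem holds. We then transfer the estimate from $\PP_0$ to $\cD(\DT)$, one epoch at a time.

\subsection{The Case of a Sample Bound in Expectation}

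\begin{lemma}\label{lem:a}
Under condition (a), $\E_0[Y_j]\ge\alpha-4x$ for every $j\in[J]$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:neglect}(iii) with $t=t_j$ and $\eta=\DT$, together with \eqref{eq:params}, gives $\PP_0(T\ge t_j)\ge\gamma-\sqrt2x$. By Markov's inequality and \eqref{eq:params}, $\PP_{\eta_{j-1}}(T\ge t_j)\le x$. So Lemma~\ref{lem:neglect}(i) with $(t,t',\eta)=(t_{j-1},t_j,\eta_{j-1})$ gives $\frac1n\E_0[U_j\one\{T\ge t_j\}]\le x+\sqrt2x$. Therefore
\[
\E_0[Y_j]\ge\frac1n\E_0\big[(k-U_j)\one\{T\ge t_j\}\big]\ge\frac kn(\gamma-\sqrt2x)-x-\sqrt2x\ge\alpha-4x.\qedhere
\]
\end{proof}

\subsection{The Case of a Sample Bound on Successful Runs}

\begin{lemma}\label{lem:b}
Under condition (b), $\E_0[Y_j]\ge\alpha-\sqrt2x$ for every $j\in[J]$.
\end{lemma}

\begin{proof}
By \eqref{eq:params}, on $\cD(\eta_{j-1})$ the algorithm is correct within $t_j$ pulls with probability at least $\frac{m+2}n+\alpha$. Lemma~\ref{lem:neglect}(ii) with $(t,t',\eta)=(t_{j-1},t_j,\eta_{j-1})$ gives
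\[
\frac1n\E_0[U_j]\le1-\frac{m+2}{n}-\alpha+\frac1n+\sqrt2x=\frac kn-\alpha+\sqrt2x.
\]
The lemma follows from $Y_j\ge(k-U_j)/n$.
\end{proof}

\subsection{Putting Everything Together}

Fix $j\in[J]$. Apply Lemma~\ref{lem:change} with $t=t'=t_j$, $\eta=\DT$ and $f_i=Y_j$ for all $i$. By \eqref{eq:params} and Lemma~\ref{lem:a} or~\ref{lem:b},
\[
\E_{\DT}[Y_j]\ge\E_0[Y_j]-\sqrt2x\ge\alpha-6x=(1-\xi)\alpha.
\]
Observation~\ref{obs:count} now gives $\E_{\DT}[\Pass]\ge(1-\xi)\alpha J$, and \eqref{eq:J} completes the proof of Theorem~\ref{thm:lb}. \qed

\section{The Multi-Pass Upper Bound: Proof of Theorem~\ref{thm:ub}}\label{sec:ub}

\paragraph{Additional notation.} Let $h_0=\ln(K\rho^8/\delta)$, where $K\ge16$ is an absolute constant fixed in the proof of Lemma~\ref{lem:sound}. For each \textbf{scale} $j\ge1$, put
\[
\eps_j=\rho^{-j},\qquad h_j=h_0+\frac{\ln j}{n},\qquad b_j=nh_j.
\]
Let $j^*$ be the first scale with $8\eps_j\le\Delta$. Then $\rho^{j^*}\le8\rho/\Delta$ and $j^*\le4+\log_\rho(1/\Delta)$.

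\paragraph{Windows and sweeps.} We view the stream as a cycle, with positions taken modulo $n$. When the arriving arm is $z$, the \textbf{window} is $\{z-m+1,\dots,z\}$. After the first $m$ arrivals, the algorithm always holds the window. This takes $m-1$ memory slots, since $z$ itself needs none, and leaves one \emph{spare} slot.

A \textbf{sweep} of a set $S$ visits each arm of $S$ once. A sweep of the current window needs no arrivals. A sweep of $[n]$ needs exactly $d:=n-m=\kappa n$ arrivals: visit the window, and then the next $d$ arms as they arrive.

\subsection{Testing a Single Scale}

The following procedure takes a set $S$ of at least two arms. It uses fresh samples in every step, exactly three sweeps of $S$, and the spare slot. Its analysis holds for any order of the sweeps.

\begin{mdframed}
\textbf{Procedure $\Test(S,j)$.} Write $\eps,h,b$ for $\eps_j,h_j,b_j$.
\begin{enumerate}
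\item (First sweep.) Run the algorithm of Proposition~\ref{prop:pac} on $S$ with accuracy $\eps$ and error $e^{-h}$. Keep its output $a$ in the spare slot.
\item Pull $a$ exactly $\lceil b/\eps^2\rceil$ times, and let $\hat\mu_a$ be the average reward.
\item (Second sweep.) Pull each $i\in S\setminus\{a\}$ exactly $\lceil h/\eps^2\rceil$ times, with average $\hat\mu_i$. Set
\[
\widehat W=\sum_{i\in S\setminus\{a\}}\frac{\eps}{\eps+|\hat\mu_a-\hat\mu_i|},\qquad H=\frac{b}{\widehat W},\qquad\theta=\hat\mu_a-3\eps.
\]
\item (Third sweep.) Pull each $i\in S\setminus\{a\}$ until the sum of $\theta-X$ over its new rewards $X$ reaches $H/\eps$. If this would take more than $33b/\eps^2$ pulls in total, stop pulling at that limit, finish the sweep and \textbf{reject}. Otherwise, \textbf{accept} $a$.
\end{enumerate}
\end{mdframed}

The procedure makes $O(b_j/\eps_j^2)$ pulls in expectation. As $\widehat W\le n$, we always have $H\ge h\ge1$. Let $Z_i=|\hat\mu_i-\mu_i|/\eps$. Given $a$, Hoeffding's inequality yields
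\begin{equation}\label{eq:Z}
\PP(Z_a>1)\le2e^{-2b},\qquad\PP(Z_i>z)\le2e^{-2hz^2}\quad(i\ne a,\ z\geq 0).
\end{equation}
To analyze step 4, we give every arm an infinite sequence of fresh rewards, and let $\tau_i$ be the time at which the sum for arm $i$ reaches $H/\eps$. Given steps 1--3, the $\tau_i$ are independent, and the test accepts exactly when $\eps^2\sum_i\tau_i\le33b$.

\begin{lemma}[Completeness]\label{lem:complete}
If $S$ contains the best arm and $j\ge j^*$, then $\Test(S,j)$ accepts the best arm with probability at least $1-\rho^{-8}/2$.
\end{lemma}

\begin{proof}
Except with probability $e^{-h}+2e^{-2b}$, the candidate $a$ is the best arm and $Z_a\le1$. Assume this, and let $V=\sum_{i\in S\setminus\{a\}}\eps/\Delta_i$. By \eqref{eq:Z} and Markov's inequality, except with probability $4e^{-2h}$, the arms with $Z_i>1$ contribute at most half of this sum. Every other arm has $\eps+|\hat\mu_a-\hat\mu_i|\le\Delta_i+3\eps\le2\Delta_i$. Hence $\widehat W\ge V/4$, that is, $HV\le4b$.

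Each $i\ne a$ has $\theta-\mu_i\ge\Delta_i-4\eps\ge\Delta_i/2\ge\eps$. Given steps 1--3, Lemma~\ref{lem:walk}(ii) therefore yields
\[
\E\Big[\exp\Big(\eps^2\sum_i\tau_i\Big)\Big]\le\prod_ie^{8H\eps/\Delta_i}=e^{8HV}\le e^{32b}.
\]
So step 4 rejects with probability at most $e^{-b}$. The failure probabilities add up to at most $8e^{-h}\le\rho^{-8}/2$.
\end{proof}

We next bound the errors at all scales together. Rank the arms by mean, breaking ties in a fixed way, and let $A$ consist of the top $q=\lceil\sqrt n\,\rceil$ arms. Call $S$ \textbf{representative} if it contains the top two arms and at least half of $A$. In particular, $[n]$ is representative. Call a run of $\Test(S,j)$ \textbf{faulty} if it accepts a suboptimal arm, or if it accepts any arm while $\Delta\le\eps_j$.

\begin{lemma}[Soundness]\label{lem:sound}
For every instance there are numbers $p_j$ with $\sum_{j\ge1}p_j\le\delta$ such that, for every $j$ and every representative $S$, the run of $\Test(S,j)$ is faulty with probability at most $p_j$.
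\end{lemma}

\begin{proof}
Condition on the candidate $a$, which may be any arm of $S$. Put
\[
g=\Delta_a/\eps,\qquad G=\{i\in S\setminus\{a\}:\Delta_i\le\eps\}.
\]
Since $S$ contains the top two arms, a faulty run has $G\ne\emptyset$. We assume $G\neq\emptyset$ and bound the probability of accepting. If $Z_a\le1$, then every $i\in G$ has $\mu_i-\theta\ge(\mu^*-\eps)-(\mu_a-2\eps)=(1+g)\eps$. By Lemma~\ref{lem:walk}(i) and independence,
\begin{equation}\label{eq:accept}
\PP(\text{accept}\mid\text{steps 1--3})\le\exp\big(-8(1+g)\,|G|\,b/\widehat W\big)\qquad\text{whenever }Z_a\le1.
\end{equation}

Call scale $j$ \emph{clean} if no arm of the instance has $\eps_j<\Delta_i<3n\eps_j$. Each arm violates this for at most $1+\log_2(3n)\le2n$ scales, so at most $2n^2$ scales are not clean.

\paragraph{Case A: the scale is clean.} Then $g\ge3n$ or $g\le1$. If $g\ge3n$, the bound \eqref{eq:accept} is at most $e^{-24b}$, because $\widehat W\le n$. Suppose that $g\le1$. By \eqref{eq:Z}, all $i\neq a$ have $Z_i\le n$, except with probability $2ne^{-2hn^2}\le e^{-2b}$. If this holds and $Z_a\le1$, then every $i\in S\setminus(G\cup\{a\})$ has
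\[
|\hat\mu_a-\hat\mu_i|/\eps\ge3n-g-Z_a-Z_i\ge n.
\]
Then $\widehat W\le|G|+1\le2|G|$, and \eqref{eq:accept} is at most $e^{-4b}$. Including the event $Z_a>1$, the test accepts with probability at most $4e^{-2b}$ in both subcases.

\paragraph{Case B: the scale is not clean.} With sums over $i\in S\setminus\{a\}$, define
\[
w_i=\frac{\eps}{\eps+\Delta_i},\qquad W=\sum_iw_i,\qquad\bar Z=\frac1W\sum_iw_iZ_i,\qquad v=\frac{n|G|}{W}\ge1.
\]
By the triangle inequality,
\[
1+\Delta_i/\eps\le(1+g+Z_a+Z_i)\big(1+|\hat\mu_a-\hat\mu_i|/\eps\big).
\]
So if $Z_a\le1$, then $\widehat W\le\sum_i(2+g+Z_i)w_i\le(1+g)(2+\bar Z)W$, and \eqref{eq:accept} is at most $\exp(-8hv/(2+\bar Z))$.

Integrating the tail bound \eqref{eq:Z} gives $\E[e^{hZ_i^2}]\le1+\int_0^\infty2e^{-u}\,du=3$. By Jensen's inequality, $\E[e^{h\bar Z^2}]\le3$ as well. Hence $\bar Z\le v^{1/3}$ except with probability $3e^{-hv^{2/3}}$, and in that case $2+\bar Z\le3v^{1/3}$. The test thus accepts with probability at most
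\begin{equation}\label{eq:caseB}
2e^{-2b}+4e^{-hv^{2/3}}\le2e^{-2b}+4e^{1-h_0}e^{-v^{2/3}},
\end{equation}
where we used $h\ge h_0$ and $(h_0-1)(v^{2/3}-1)\ge0$.

We now bound $v$ from below, independently of $S$ and $a$. Let $\Gamma=\max_{i\in A}\Delta_i>0$.
\begin{itemize}
\item If $\eps\ge\Gamma$, then $|G|\ge\max(1,q/2-1)\ge q/4$, since $S$ is representative. So $v\ge\sqrt n/4$.
\item If $\eps<\Gamma$, we use that arms outside $A$ have $w_i\le\eps/\Gamma$. This gives $W\le2\sqrt n+n\eps/\Gamma$, and so $v\ge\min\big(\sqrt n/4,\ \Gamma/(2\eps)\big)$.
\end{itemize}

\paragraph{Summing over the scales.} Let $p_j=4e^{-2b_j}$ for clean scales. For the other scales, let
\[
p_j=4e^{-2b_j}+4e^{1-h_0}\Big(e^{-(\sqrt n/4)^{2/3}}+\one\{\eps_j<\Gamma\}\,e^{-(\Gamma/(2\eps_j))^{2/3}}\Big).
\]
By Case A and \eqref{eq:caseB}, $p_j$ bounds the probability of a faulty run. We have $e^{-2b_j}=e^{-2nh_0}/j^2$. Along the scales with $\eps_j<\Gamma$, the ratio $\Gamma/\eps_j$ starts above $1$ and at least doubles at each step. Therefore
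\[
\sum_jp_j\le e^{-h_0}\Big(7+8e\,n^2e^{-(\sqrt n/4)^{2/3}}+4e\sum_{\ell\ge0}e^{-2^{2(\ell-1)/3}}\Big).
\]
The expression in parentheses depends only on $n$ and is bounded as a function of $n$. Choose $K\ge16$ to be an upper bound on it. Then $\sum_jp_j\le Ke^{-h_0}\le\delta$.
\end{proof}

\subsection{The Streaming Algorithm}

We group the scales into \textbf{phases} of $r=1+\lfloor\frac14\log_\rho(1/\kappa)\rfloor$ scales each. This choice satisfies
\begin{equation}\label{eq:r}
\kappa\rho^{4(r-1)}\le1,\qquad\kappa(r-1)\le1,\qquad r\ln\rho\ge\max\big(\ln\rho,\tfrac14\ln\tfrac1\kappa\big)\ge\tfrac15\ln\tfrac\rho\kappa.
\end{equation}

\begin{mdframed}
\textbf{The algorithm.} Draw $z_1$ uniformly modulo $n$, and let $z_s=z_1+3d(s-1)$. Read $m$ arms to fill the window. Then, for phases $s=1,2,\dots$:
\begin{enumerate}
\item Advance, by between $0$ and $n-1$ steps, until the arriving arm is $z_s$. Let $S_s$ be the window.
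\item For $j=(s-1)r+1,\dots,sr$:
\begin{enumerate}
\item If $j<sr$ and no alarm has been raised in this phase, run $\Test(S_s,j)$. If it accepts, raise an \textbf{alarm}.
\item If $j=sr$ or an alarm has been raised in this phase, run $\Test([n],j)$. If it accepts an arm, output that arm and stop.
\end{enumerate}
\end{enumerate}
\end{mdframed}

Within step 2, the stream does not move before the first test on $[n]$. So $S_s$ is still the window whenever step 2(a) tests it, and the memory is $m$ arms. Each $S_s$ is determined by $z_1$, and it misses any fixed arm with probability exactly $\kappa$.

\begin{claim}\label{clm:tail}
For every $\ell\ge0$, the algorithm reaches scale $j^*+\ell$ with probability at most $(\ell+1)\rho^{-4\ell}$.
\end{claim}

\begin{proof}
Condition on $z_1$. Call a scale of phase $s$ \emph{blind} if it is not the last one of the phase and $S_s$ misses the best arm. At a scale $j\ge j^*$ that is not blind, the algorithm continues only if one of at most two tests rejects, and both are on sets containing the best arm. By Lemma~\ref{lem:complete}, this has probability at most $\rho^{-8}$ given the past. So if $\ell_0$ of the scales $j^*,\dots,j^*+\ell-1$ are blind, scale $j^*+\ell$ is reached with conditional probability at most $\rho^{-8(\ell-\ell_0)}$.

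Suppose that $\ell_0>0$. Then $r\ge2$, so $\kappa\le1/16$ by \eqref{eq:r}. The complements of $S_s$ and $S_{s+1}$ are $\{z_s+1,\dots,z_s+d\}$ and $\{z_s+3d+1,\dots,z_s+4d\}$, which are disjoint as $4d\le n$. Hence, between any two phases with blind scales lies a whole phase without any. This gives $\ell_0\le(r-1)+(\ell-\ell_0)$, that is, $\ell-\ell_0\ge(\ell-r+1)/2$. By \eqref{eq:r}, the conditional probability is then at most $\rho^{-4\ell}\rho^{4(r-1)}\le\rho^{-4\ell}/\kappa$.

By a union bound, $\PP(\ell_0>0)\le\ell\kappa$. The overall probability is thus at most $\rho^{-8\ell}+\ell\rho^{-4\ell}$.
\end{proof}

\subsection{Putting Everything Together}

\paragraph{Correctness.} By Claim~\ref{clm:tail}, the algorithm stops almost surely. It tests $[n]$ at most once per scale, and a wrong output requires one of these tests to be faulty. By Lemma~\ref{lem:sound}, this has probability at most $\delta$.

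\paragraph{Samples.} Given that it is reached, scale $j$ costs $O(b_j\rho^{2j})$ pulls in expectation. The scales up to $j^*$ cost $O(b_{j^*}\rho^{2j^*})$ in total. As $b_{j^*+\ell}\le(\ell+1)b_{j^*}$, Claim~\ref{clm:tail} bounds the expected cost of the later scales by
\[
O(b_{j^*}\rho^{2j^*})\sum_{\ell\ge1}(\ell+1)^2\rho^{-2\ell}=O(b_{j^*}\rho^{2j^*}).
\]
The bound on $\E[T]$ follows from $\rho^{j^*}\le8\rho/\Delta$ and $b_{j^*}\le nh_0+\ln\log_2(16/\Delta)$.

\paragraph{Passes.} At most $2n$ arrivals precede the first test. A phase without an alarm tests $[n]$ once, so it uses exactly $3d$ arrivals and ends at position $z_{s+1}$. A phase with an alarm, together with the advance that follows it, uses at most $3dr+n\le3d+4n$ arrivals, by \eqref{eq:r}. It remains to count phases and alarms.

Let $s^*=\lceil j^*/r\rceil$. For $\ell\ge1$, phase $s^*+\ell$ starts at scale $j^*+\ell$ or later. So by Claim~\ref{clm:tail}, the algorithm begins $O(1)$ phases with index above $s^*-4$, in expectation.

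Now let $s\le s^*-4$. Every scale of this phase has $j\le j^*-4$, and hence $\eps_j\ge8\eps_{j^*-1}>\Delta$. An alarm in this phase therefore comes from a faulty test. The window $S_s$ misses one of the top two arms with probability at most $2\kappa$. By Markov's inequality, it misses more than half of $A$ with probability at most $2\kappa$. By Lemma~\ref{lem:sound}, the phase has an alarm with probability at most $4\kappa+\sum_{j=(s-1)r+1}^{sr}p_j$.

In expectation, there are thus at most $s^*+O(1)$ phases and $4\kappa s^*+O(1)$ alarms. As $d=\kappa n$, the expected number of arrivals is $O(n+\kappa ns^*)$. Finally, \eqref{eq:r} gives
\[
s^*\le5+\frac{\ln(1/\Delta)}{r\ln\rho}\le5+\frac{5\ln(1/\Delta)}{\ln(\rho/\kappa)}.
\]
This proves the bound on $\E[\Pass]$ and completes the proof of Theorem~\ref{thm:ub}. \qed

\begin{thebibliography}{JMNB14}\small

\bibitem[ACFS02]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1):48--77, 2002.

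\bibitem[AKL26]{AKL26} P.~M. Aronow, N.~Kallus, and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

\bibitem[AKP22]{AKP22} A.~Agarwal, S.~Khanna, and P.~Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. In \emph{COLT}, 2022.

\bibitem[AW20]{AW20} S.~Assadi and C.~Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In \emph{STOC}, 2020.

\bibitem[AW22]{AW22} S.~Assadi and C.~Wang. Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity. In \emph{NeurIPS}, 2022.

\bibitem[AW24]{AW24} S.~Assadi and C.~Wang. The best arm evades: Near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. In \emph{COLT}, 2024. arXiv:2309.03145.

\bibitem[CL15]{CL15} L.~Chen and J.~Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

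\bibitem[CLQ17]{CLQ17} L.~Chen, J.~Li, and M.~Qiao. Towards instance optimal bounds for best arm identification. In \emph{COLT}, 2017.

\bibitem[EMM02]{EMM02} E.~Even-Dar, S.~Mannor, and Y.~Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In \emph{COLT}, 2002.

\bibitem[Far64]{Far64} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 35(1):36--72, 1964.

\bibitem[HLZH26]{HLZH26} R.~Huang, Z.~Lyu, X.~Zhu, and Z.~Huang. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.

\bibitem[HYZ25]{HYZ25} Y.~He, Z.~Ye, and C.~Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. In \emph{SODA}, 2025. arXiv:2405.19752.

\bibitem[JHTX21]{JHTX21} T.~Jin, K.~Huang, J.~Tang, and X.~Xiao. Optimal streaming algorithms for multi-armed bandits. In \emph{ICML}, 2021. We refer to the corrected version, arXiv:2410.17835.

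\bibitem[JMNB14]{JMNB14} K.~Jamieson, M.~Malloy, R.~Nowak, and S.~Bubeck. lil' UCB: An optimal exploration algorithm for multi-armed bandits. In \emph{COLT}, 2014.

\bibitem[KKS13]{KKS13} Z.~Karnin, T.~Koren, and O.~Somekh. Almost optimal exploration in multi-armed bandits. In \emph{ICML}, 2013.

\bibitem[KW25]{KW25} N.~Karpov and C.~Wang. Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap. In \emph{AAAI}, 2025. arXiv:2502.01067.

\bibitem[LS20]{LS20} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[MT04]{MT04} S.~Mannor and J.~N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5:623--648, 2004.

\bibitem[TD25]{TD25} A.~Tuynman and R.~Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

\bibitem[TZZ19]{TZZ19} C.~Tao, Q.~Zhang, and Y.~Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In \emph{FOCS}, 2019.

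\bibitem[Wal45]{Wal45} A.~Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 16(2):117--186, 1945.

\bibitem[YZZ26]{YZZ26} J.~Yao, J.~Zhao, and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

\end{thebibliography}

\appendix

\section{Standard Technical Tools}\label{app:tools}

The following facts can be found in \cite{LS20}.

\begin{fact}[Pinsker's inequality]
Let $P$ and $Q$ be probability measures, where $Q$ has density $L>0$ with respect to $P$. Their total variation distance equals $\E_P[(1-L)_+]$ and is at most $\sqrt{\mathrm{KL}(P\|Q)/2}$, where $\mathrm{KL}(P\|Q)=\E_P[-\ln L]$.
\end{fact}

\begin{fact}[Hoeffding's lemma and inequality]
If $X\in[0,1]$ has mean $\mu$, then $\E[e^{\lambda(X-\mu)}]\le e^{\lambda^2/8}$ for all real $\lambda$. The average of $t$ independent copies of $X$ differs from $\mu$ by more than $z$ with probability at most $2e^{-2tz^2}$.
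\end{fact}

\begin{fact}[Ville's maximal inequality]
If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\PP(\exists t:M_t\ge c)\le1/c$ for every $c>0$.
\end{fact}

\section{Missing Proofs}\label{app:missing}

\subsection{Proof of Lemma~\ref{lem:walk}}

Let $D_t=\sum_{u\le t}(\theta-X_u)$. For (i), take $\lambda=8\beta$. By Hoeffding's lemma, $\E[e^{\lambda(\theta-X_u)}]\le e^{-\lambda\beta+\lambda^2/8}=1$. So $e^{\lambda D_t}$ is a supermartingale, and Ville's inequality gives the bound.

For (ii), take $\lambda=2\eps^2/\beta\le2\eps$. Then $\E[e^{-\lambda(\theta-X_u)}]\le e^{-\lambda\beta+\lambda^2/8}\le e^{-\eps^2}$, so $e^{\eps^2t-\lambda D_t}$ is a supermartingale. The increments of $D_t$ are at most $1$, so $D_{\min(t,\tau)}\le y+1\le2y$. Optional stopping gives $\E[e^{\eps^2\min(t,\tau)}]\le e^{2\lambda y}=e^{4\eps^2y/\beta}$. Let $t\to\infty$ and use monotone convergence. \qed

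\subsection{Proof of Remark~\ref{rem:constant}}

The lower bound is Theorem~\ref{thm:lb}(a) with $\gamma=1-\delta-1/n$ and $\xi=1/\ln C$.

For the upper bound, uniform sampling suffices. We use $\eps_j$, $j^*$ and sweeps as in Section~\ref{sec:ub}. At scale $j=1,2,\dots$, make one sweep of $[n]$ and pull each arm $\lceil\eps_j^{-2}\ln(nj\rho^2/\delta)\rceil$ times, keeping the empirical leader in the spare slot. Output the leader if its average exceeds all the others by more than $2\eps_j$.

By Hoeffding's inequality, all averages at scale $j$ are within $\eps_j$ of their means, except with probability $\delta j^{-2}\rho^{-4}$. When they are, the scale cannot output a wrong arm, and it does output an arm if $j\ge j^*$. So the error probability is at most $\delta$, and scale $j^*+\ell$ is reached with probability at most $\rho^{-4\ell}$. Each sweep takes $\kappa n$ arrivals, so
\[
\E[\Pass]\le\kappa\log_\rho\frac1\Delta+O(1),\qquad
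\E[T]=O\Big(\frac{\rho^2n}{\Delta^2}\log\frac{n\rho\log(16/\Delta)}{\delta}\Big).
\]
Under the assumptions of the remark, some $\rho=C^{1/2-o(1)}$ gives $\E[T]\le Cn/\Delta^2$ for all $\Delta\ge\DT$. The claimed bound on the passes follows. \qed

\end{document}
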